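# A NOTE ABOUT THE NUMBER OF MODES TO ALLOW IN THE CRITICAL BANDWIDTH FOR THE UNIFORM KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth is the smallest bandwidth for which a kernel density estimator has at most $k$ modes. For the uniform kernel and a fixed $k$, it is known not to tend to 0 as the sample size $n$ grows. This note lets $k=k_n$ depend on $n$. For every density on the real line, the resulting estimator is $L_1$-consistent if and only if $k_n/n\to1/2$. When this condition holds and the Fisher information $I$ is finite, one explicit equation gives the critical bandwidth up to a factor $n^{o(1)}$, in probability. If moreover the square root of the density is integrable and $k_n=\lfloor n/2-cn^{3/5}\rfloor$ with $c>0$, the bandwidth is equivalent in probability to $\sqrt{8c/I}\,n^{-1/5}$.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with density $f$ and law $F$. The estimator of Rosenblatt (1956) and Parzen (1962), with kernel $K$ and bandwidth $h>0$, is

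$$\hat f_{K,h}(t)=\frac1{nh}\sum_{i=1}^nK\left(\frac{t-X_i}{h}\right).$$

Writing $N(\hat f_{K,h})$ for its number of modes, the critical bandwidth of Silverman (1981) is

$$h_{crit,k}=\min\{h : N(\hat f_{K,h})\le k\}.$$

For the Gaussian kernel and a regular density with $k$ modes, this bandwidth has order $n^{-1/5}$ (Mammen et al., 1992), and the corresponding estimator is consistent (see Futschik and Isogai, 2006). Hall et al. (2004) obtained the same order for a variant of $h_{crit,1}$ and sufficiently smooth compactly supported kernels. The uniform kernel $K=\mathbf 1_{[-\frac12,\frac12]}$ behaves differently. Coudret et al. (2012) proved that $h_{crit,k}$ is then nondecreasing in $n$, and they advised against its use.

Their argument keeps $k$ fixed, which suggests a question: *how many modes must be allowed for the uniform kernel to work?* The answer has nothing to do with the number of modes of $f$. For every density, one must allow asymptotically one mode for every two observations. Section 2 states this result and then shows how the distance from $k$ to $n/2$ determines the bandwidth.

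The proofs view the modes as the runs, in the sense of Wald and Wolfowitz (1940), between the sample and its own translate. For two independent samples, the limiting proportion of runs is known for arbitrary densities (Henze and Penrose, 1999), and Berisha and Hero (2015) used it to estimate Fisher information. Here each sample is a function of the other, the translation tends to 0, and all translations must be handled together, since $h_{crit,k}$ is a first passage time.

## 2. Properties for a growing number of modes

From now on, $K$ is the uniform kernel and $N_n(h)=N(\hat f_{K,h})$. Put a letter $a$ at each $X_i-\frac h2$ and a letter $b$ at each $X_i+\frac h2$. Read them from left to right, with $a$ before $b$ in case of a tie. Proposition 2 of Coudret et al. (2012) says that $N_n(h)$ is the number of occurrences of $ab$ in this word. For example, their sample $(3,6.5,6,1.5,5)$ with $h=2$ gives $aababaabbb$, hence three modes.

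With this description $N_n(0)=n$, and $N_n$ is a right-continuous step function that can jump only at the distances $|X_i-X_j|$. It equals 1 once $h$ reaches the range of the sample. Thus $h_{crit,k}$ exists and is positive for $1\le k\le n-1$. Throughout, $k_n$ is a deterministic integer in this range.

For $h,\lambda\ge0$, with $0/0=0$, define

$$R(h)=\int\frac{f(x)f(x-h)}{f(x)+f(x-h)}\,dx,\qquad L(\lambda)=\int f(x)e^{-2\lambda f(x)}\,dx.$$

The function $R$ is the limit that two independent samples would give. The function $L$ decreases continuously from 1 to 0 and accounts for the regions where observations are sparse.

**Proposition 1.** *For every density $f$, almost surely,*

$$\sup_{h\ge0}\left|\frac{N_n(h)}n-R(h)-\frac12L(nh)\right|\to0 .$$

See Appendix A.1 for the proof.

The proportion of modes therefore falls from 1 to $1/2$ on the scale $h\asymp1/n$, and goes below $1/2$ on the scale $h\asymp1$. Every consistent bandwidth lies on the plateau in between.

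**Theorem 1.** *For every density $f$, the following statements are equivalent:*

1. *$k_n/n\to1/2$;*
2. *$h_{crit,k_n}\to0$ and $nh_{crit,k_n}\to\infty$ almost surely;*
3. *$\|\hat f_{K,h_{crit,k_n}}-f\|_1\to0$ almost surely;*
4. *$\|\hat f_{K,h_{crit,k_n}}-f\|_1\to0$ in probability.*

See Appendix A.2 for the proof.

**Remark 1.** Proposition 1 also describes inconsistent choices. If $k_n/n\to\alpha\in\,]\frac12,1[$, then $nh_{crit,k_n}\to L^{-1}(2\alpha-1)$ almost surely. Suppose instead that $k_n=o(n)$, for instance that $k_n$ is constant, and that $\{f>0\}$ is an interval of length $D\le\infty$. Then $R$ is continuous and positive on $[0,D[$ and the sample range is at most $D$, so $h_{crit,k_n}\to D$ almost surely.

To locate the critical bandwidth on the plateau, we need both the mean and the fluctuations of $N_n$. We say that $f$ has *finite Fisher information* if $\sqrt f$ is locally absolutely continuous and $I=4\int((\sqrt f)')^2<\infty$. In that case $I>0$.

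**Proposition 2.** *Assume that $f$ has finite Fisher information, and let $v_n\to0$. Uniformly in $h\in[0,v_n]$,*

$$\mathbb EN_n(h)=\frac n2+\frac n2L(nh)-\frac{nIh^2}8+o(nh^2)+O(\sqrt n).$$

See Appendix A.3 for the proof.

The extreme fluctuations require no assumption on $f$, and their leading term does not depend on $f$. We write $|J|$ for the length of an interval $J$, and $\log_+x=\log\max(x,1)$.

**Theorem 2.** *Let $f$ be any density. Let $J_n\subset[0,v_n]$ be nonempty deterministic intervals, where $v_n\to0$. Then*

$$\inf_{h\in J_n}\big(N_n(h)-\mathbb EN_n(h)\big)=-\sqrt{\frac{n\log_+(n|J_n|)}6}+o_P\big(\sqrt{n\log n}\big).$$

*The supremum satisfies the same formula with a plus sign.*

See Appendix A.4 for the proof.

These two results lead to the function

$$\Phi_n(h)=\frac n2+\frac n2L(nh)-\frac{nIh^2}8-\sqrt{\frac{n\log_+(nh)}6},$$

which decreases continuously and strictly from $n$ to $-\infty$.

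**Theorem 3.** *Assume that $f$ has finite Fisher information and that $k_n/n\to1/2$. Let $h_n^*$ be the solution of $\Phi_n(h)=k_n$. Then*

$$\log\big(h_{crit,k_n}/h_n^*\big)=o_P(\log n).$$

*If in addition $\liminf h_n^*(n/\log n)^{1/4}>0$, then $h_{crit,k_n}/h_n^*\to1$ in probability.*

See Appendix A.5 for the proof.

As an illustration, take a normal density, for which $L(\lambda)=\lambda^{-1+o(1)}$ as $\lambda\to\infty$. Let $k_n=\lfloor n/2-x\sqrt{n\log n}\rfloor$ with $x\in\mathbb R$. Evaluating $\Phi_n$ at powers of $n$ gives

$$\frac{\log h_{crit,k_n}}{\log n}\ \xrightarrow{P}\ \begin{cases}-1/2&\text{if }x\le1/\sqrt{12},\\ 6x^2-1&\text{if }1/\sqrt{12}\le x\le1/\sqrt8,\\ -1/4&\text{if }x\ge1/\sqrt8.\end{cases}$$

The first regime is governed by the tails and the last by the Fisher information. In the middle one, the level $k_n$ is first reached by a rare fluctuation, long before $\mathbb EN_n(h)$ comes down to it.

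Allowing slightly fewer modes restores the usual order $n^{-1/5}$. The same choice also adjusts to heavy tails, for which $n^{-1/5}$ is too small.

**Corollary 1.** *Assume that $f$ has finite Fisher information. Fix $c>0$ and let $k_n=\lfloor n/2-cn^{3/5}\rfloor$ for large $n$.*

*(a) If $\int\sqrt f<\infty$, then $n^{1/5}h_{crit,k_n}\to\sqrt{8c/I}$ in probability.*

*(b) Suppose that $f'$ is absolutely continuous with $\int|f''|<\infty$, and that $f(x)\asymp|x|^{-1-\gamma}$ as $|x|\to\infty$, where $\gamma>0$ and $\gamma\ne1$. Let $\rho=\min\big(\frac25,\frac{2\gamma}{2+3\gamma}\big)$. Then*

$$\|\hat f_{K,h_{crit,k_n}}-f\|_1=O_P(n^{-\rho}),\qquad\text{while}\qquad\liminf_{n\to\infty}\ n^{\rho}\inf_{h>0}\mathbb E\|\hat f_{K,h}-f\|_1>0 .$$

See Appendix A.6 for the proof.

Part (b) covers the Student densities other than the Cauchy density. For all of them, one sequence $k_n$ gives the rate of the best deterministic bandwidth. The failure found by Coudret et al. (2012) can thus be repaired through the choice of $k$ alone. These conclusions are asymptotic, and $n^{3/5}$ outgrows $\sqrt{n\log n}$ slowly, so the last term of $\Phi_n$ should not be ignored at moderate sample sizes.

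## Appendix A. Proofs

We write $Z_n(h)=N_n(h)-\mathbb EN_n(h)$ and $t_n=\sqrt{n\log n}$. The constant $C$ may change from line to line.

Inserting one letter into a word increases the number of occurrences of $ab$ by 0 or 1. Adding an observation therefore increases the number of modes by 0, 1 or 2, and replacing an observation changes it by at most 2. We use McDiarmid's (1989) inequality: if a function $Y$ of $n$ independent variables changes by at most $d$ when one variable is replaced, then

$$\mathbb P\big(\pm(Y-\mathbb EY)\ge t\big)\le\exp\big(-2t^2/(nd^2)\big),\qquad t\ge0. \tag{1}$$

For $\psi\ge0$ and $T>0$, we have $\int f\min(1,\psi)\le\int_{\{f>T\}}f+T\|\psi\|_1$. Hence

$$\int f\min(1,\psi)\to0\quad\text{as }\|\psi\|_1\to0. \tag{2}$$

### A.1. Proof of Proposition 1

The law of $|X_1-X_2|$ has no atoms, so we can partition $[0,\infty[$ into $n^6$ intervals, called *cells*, each of probability $n^{-6}$ under this law.

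**Lemma 1.** *With probability at least $1-n^{-2}$, the oscillation of $Z_n$ on every cell is at most 5.*

*Proof.* The probability that some cell contains the distances of two disjoint pairs of observations is at most $n^6n^4n^{-12}=n^{-2}$. Outside this event, for each cell we can delete at most two observations so that no remaining distance lies in the cell. The number of modes of the remaining sample is constant on the cell, so $N_n$ oscillates there by at most 4. Finally, a given cell contains some distance with probability at most $n^{-4}$, so $\mathbb EN_n$ oscillates there by at most $n^{-3}$. ∎

Apply (1), with $d=2$ and $t=4t_n$, at one point of each cell. By Lemma 1 and the Borel–Cantelli lemma, almost surely $\sup_h|Z_n(h)|\le4t_n+5$ for large $n$. It remains to study the mean.

Let $\nu_n(h)$ be the expected number of modes when the sample size is an independent Poisson variable $M$ of mean $n$. Then

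$$|\nu_n(h)-\mathbb EN_n(h)|\le2\,\mathbb E|M-n|\le2\sqrt n. \tag{3}$$

Translate the word so that its letters $a$ lie at $X_i$ and its letters $b$ at $X_i+h$. Set

$$f_h=f(\cdot-h),\qquad\sigma=f+f_h,\qquad\pi(x,y)=n\exp\Big(-n\int_x^y\sigma\Big)\mathbf 1(0<y-x<h).$$

Up to null events, two letters $a$ at $x<y$ are adjacent exactly when $y-x<h$ and the disjoint intervals $]x,y[$ and $]x-h,y-h[$ contain no observation. The same condition holds for two letters $b$. A nonempty word starts with $a$ and ends with $b$, so the number of modes equals both $M-\#aa$ and $M-\#bb$. Mecke's formula gives

$$\frac{\nu_n(h)}n=1-\iint f(x)f(y)\pi(x,y)\,dx\,dy=1-\iint f_h(x)f_h(y)\pi(x,y)\,dx\,dy. \tag{4}$$

Consider two independent Poisson processes on $\{u>0\}$ with intensities $f(x+u/n)$ and $f_h(x+u/n)$. Then $p(x)=\int f(y)\pi(x,y)\,dy$ is the probability that their earliest point belongs to the first process and occurs before $nh$. With constant intensities $f(x)>0$ and $f_h(x)$, this probability is

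$$p_0(x)=\frac{f(x)}{\sigma(x)}\big(1-e^{-nh\sigma(x)}\big).$$

Coupling the two pairs of processes on $[0,T]$ yields

$$|p(x)-p_0(x)|\le\min\big(1,\psi(x)+\psi(x-h)\big)+e^{-Tf(x)},\qquad\psi(x)=\int_0^T|f(x+u/n)-f(x)|\,du.$$

For fixed $T$, continuity of translations in $L_1$ gives $\|\psi\|_1\to0$. Using (2) and then letting $T\to\infty$, we obtain, uniformly in $h$,

$$\frac{\nu_n(h)}n=R(h)+\int\frac{f^2}\sigma e^{-nh\sigma}+o(1).$$

For $h\ge n^{-1/2}$, the last integral and $L(nh)$ are both at most $\int fe^{-\sqrt nf}$, which tends to 0. For $h\le n^{-1/2}$, observe that $s\mapsto e^{-z(1+s)}/(1+s)$ is 1-Lipschitz on $[0,\infty[$ for every $z\ge0$. Comparing $s=f_h/f$ with $s=1$, we see that the integral differs from $L(nh)/2$ by at most $\|f_h-f\|_1$, which tends to 0 uniformly. With (3), this proves the proposition. ∎

### A.2. Proof of Theorem 1

The function $R$ is continuous, because $uv/(u+v)$ is 1-Lipschitz in $v$. Moreover,

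$$\frac12-R(h)=\frac14\int\frac{(f-f_h)^2}{f+f_h}.$$

This vanishes at $h=0$ and is positive for $h>0$, since a density cannot be periodic.

Assume statement 1, and fix $\varepsilon,T>0$. By Proposition 1, almost surely $N_n(\varepsilon)/n\to R(\varepsilon)<1/2$ and $\min_{h\le T/n}N_n(h)/n\to(1+L(T))/2>1/2$. Thus $T/n<h_{crit,k_n}\le\varepsilon$ for large $n$, which gives statement 2.

Theorem 1 in Chapter 6 of Devroye and Györfi (1985) states that a kernel estimator with a data-dependent bandwidth $h$ is almost surely $L_1$-consistent, for every density, if $h+(nh)^{-1}\to0$ almost surely. Hence statement 2 implies statement 3, which implies statement 4.

Suppose now that statement 1 fails, and work along a subsequence on which $k_n/n\to\alpha\ne1/2$.

If $\alpha<1/2$, choose $\varepsilon>0$ with $\min_{[0,\varepsilon]}R>\alpha$. By Proposition 1, almost surely $h_{crit,k_n}>\varepsilon$ for large $n$. Let $\varphi$ and $\varphi_n$ be the true and empirical characteristic functions, and fix $t\ne0$ with $\varphi(t)\ne0$. For all $h\ge\varepsilon$,

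$$\|\hat f_{K,h}-f\|_1\ge|\varphi(t)|-|\varphi_n(t)|\sup_{u\ge\varepsilon}\left|\frac{\sin(tu/2)}{tu/2}\right|.$$

The right-hand side has a positive almost sure limit, so statement 4 fails.

If $\alpha>1/2$, choose $T$ with $(1+L(T))/2<\alpha$. Almost surely $h_{crit,k_n}\le T/n$ for large $n$. The $L_1$ error is then at least

$$U_n=F\{x:\min_i|x-X_i|>T/(2n)\}.$$

We have $0\le U_n\le1$, and Lebesgue's differentiation theorem gives $\mathbb EU_n\to\int fe^{-Tf}>0$. Again statement 4 fails. ∎

### A.3. Proof of Proposition 2

The case $h=0$ is trivial. For $h>0$, let $\lambda=2nh$ and $\delta=f-f_h$, and let $\bar f(x)$ be the average of $f$ over $[x-h,x+h]$. Direct integration gives

$$\int\sigma(y)\pi(x,y)\,dy=1-e^{-\lambda\bar f(x)},\qquad\int\sigma(x)\pi(x,y)\,dx\le1. \tag{5}$$

Averaging the two expressions in (4), we get the exact formula

$$\frac{\nu_n(h)}n=\frac12+\frac14\int\sigma e^{-\lambda\bar f}-\frac Q4,\qquad Q=\iint\delta(x)\delta(y)\pi(x,y)\,dx\,dy.$$

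We will show that $Q-Ih^2/2$ and $\int\sigma e^{-\lambda\bar f}-2L(nh)$ are always $O(h^2)$, and are $o(h^2)$ when $h\to0$ and $\lambda\to\infty$. The proposition then follows from (3), using the first bound for $h\le n^{-1/2}$ and the second for $n^{-1/2}\le h\le v_n$. Write $g=\sqrt f$, and recall that $g'=0$ almost everywhere on $\{f=0\}$.

*The term $Q$.* Define

$$B(u,v)=\iint u(x)v(y)\sqrt{\sigma(x)\sigma(y)}\,\pi(x,y)\,dx\,dy.$$

By (5) and the Cauchy–Schwarz inequality, $|B(u,v)|\le\|u\|_2\|v\|_2$. We have $Q=h^2B(u_h,u_h)$, where

$$u_h(x)=\frac{g(x)-g(x-h)}h\cdot\frac{g(x)+g(x-h)}{\sqrt{\sigma(x)}}.$$

The first factor has $L_2$ norm at most $\|g'\|_2$ and tends to $g'$ in $L_2$. The second is at most $\sqrt2$ and tends to $\sqrt2$ on $\{f>0\}$. Hence $|Q|\le Ih^2/2$, and $u_h\to\sqrt2g'$ in $L_2$.

If $w$ is bounded and Lipschitz, then $w\sqrt\sigma\to\sqrt2wg$ in $L_2$. By (5), as $h\to0$ and $\lambda\to\infty$,

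$$B(w\sqrt\sigma,w\sqrt\sigma)=\int\sigma w^2\big(1-e^{-\lambda\bar f}\big)+O(h)\to2\|wg\|_2^2.$$

Such functions $w$ are dense in $L_2(F)$, so $\|wg-g'\|_2$ can be made arbitrarily small. The uniform bound on $B$ now gives $Q/h^2\to2\|g'\|_2^2=I/2$.

*The exponential term.* For $y\ge0$, put $\Psi_1(y)=(1-e^{-\lambda y})/\lambda$ and $\Psi_2(y)=ye^{-\lambda y}-\Psi_1(y)$. Both functions vanish at 0, and

$$|\Psi_j'(y)|\le1,\qquad|y\Psi_j''(y)|\le Ce^{-\lambda y/2}.$$

Let $T_j(y,z)=\Psi_j(y)-\Psi_j(z)-\Psi_j'(z)(y-z)$. For $v\in\{0,h\}$, we have the identity

$$\begin{aligned}&f(x-v)e^{-\lambda\bar f(x)}-\Psi_1(f(x-v))-\frac1{2h}\int_{-h}^h\Psi_2(f(x+u))\,du\\&\qquad=-T_1\big(f(x-v),\bar f(x)\big)-\frac1{2h}\int_{-h}^hT_2\big(f(x+u),\bar f(x)\big)\,du.\end{aligned}\tag{6}$$

By translation invariance, the integral in $x$ of the left-hand side is $\int f_ve^{-\lambda\bar f}-L(nh)$.

Let $\omega(x)=\int_{x-h}^{x+h}|g'|$. If $\omega(x)\le g(x)/2$, the values of $f$ on $[x-h,x+h]$ are at least $f(x)/4$ and differ by at most $3g(x)\omega(x)$. Otherwise they are all at most $9\omega(x)^2$. Using the bound on $\Psi_j''$ in the first case and the bound on $\Psi_j'$ in the second, we see that (6) is at most

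$$C\omega(x)^2\Big(e^{-\lambda f(x)/8}+\mathbf 1\big(\omega(x)>g(x)/2\big)\Big)$$

in absolute value. Since $\|\omega\|_2\le2h\|g'\|_2$, the integral of this bound is $O(h^2)$. When $h\to0$ and $\lambda\to\infty$, we have $\omega^2/h^2\to4(g')^2$ in $L_1$, while the bracket is bounded and tends to 0 on $\{f>0\}$. The integral is then $o(h^2)$. Summing over $v\in\{0,h\}$ finishes the proof. ∎

### A.4. Proof of Theorem 2

In Lemmas 2 and 3, the bandwidths are arbitrary deterministic sequences tending to 0. Because the sequences are arbitrary, the estimates hold uniformly over the families of bandwidths used afterwards. We combine a martingale decomposition with the effect of adding one point, as in Penrose and Yukich (2001).

Given a finite set $S$, let $l(y)$ and $r(y)$ be the distances from $y$ to the nearest point of $S$ on its left and on its right, equal to $\infty$ if there is no such point. Apart from null events caused by ties, adding $x$ to $S$ increases the number of modes by

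$$\begin{aligned}\Delta_h(x,S)={}&\mathbf 1\big(l(x-h)<l(x),\ r(x-h)<r(x)\big)\\&+\mathbf 1\big(\min(l(x+h),h)<l(x),\ r(x+h)\le r(x)\big).\end{aligned}\tag{7}$$

Indeed, the new $a$ creates a mode exactly when it falls between two letters $b$. The new $b$, inserted next, creates one exactly when it follows an $a$ and is not followed by a $b$. We take (7) as the definition of $\Delta_h$ for all $x$ and $S$.

**Lemma 2.** *Let $W=\sum_jc_jZ_n(h_j)$, with a fixed number of terms and fixed real coefficients. Let $\tau=\sqrt{(\log n)/n}$. Then*

$$\mathbb Ee^{\tau W}=n^{\operatorname{Var}(W)/(2n)+o(1)}.$$

*Proof.* Let $\Delta=\sum_jc_j\Delta_{h_j}$, let $S_i$ be the sample without $X_i$, and put

$$G_i(x)=\mathbb E\big[\Delta(x,S_i)\mid X_1,\dots,X_{i-1}\big].$$

The Doob martingale of $W$ has the bounded increments $G_i(X_i)-\int G_if$. The sum of their conditional variances is

$$V=\sum_{i=1}^n\left(\int G_i^2f-\Big(\int G_if\Big)^2\right),\qquad\mathbb EV=\operatorname{Var}(W).$$

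We claim that, for $p\in\{1,2\}$ and all $\varepsilon,A>0$, uniformly in $i\le(1-\varepsilon)n$,

$$\mathbb P\left(\Big|\int G_i^pf-\mathbb E\int G_i^pf\Big|>\varepsilon\right)=O(n^{-A}). \tag{8}$$

Set $\eta=n^{-2/3}$, and call $x$ and the points $x\pm h_j$ the *sites* of $x$. Let $\tilde\Delta(x,S)=\Delta(x,S)$ if $f(x)\le\log n$ and $l(y),r(y)<\eta$ at every site $y$. Otherwise let $\tilde\Delta(x,S)=0$. Define $\tilde G_i$ from $\tilde\Delta$.

The observations $X_{i+1},\dots,X_n$ miss a given interval $J$ with probability at most $e^{-\varepsilon nF(J)}$. Whatever the values of $X_1,\dots,X_{i-1}$, it follows that

$$\int|G_i-\tilde G_i|f\le C\int_{\{f>\log n\}}f+C\sum_u\int f(x)e^{-\varepsilon nF([x+u,x+u+\eta])}\,dx,$$

where the sum is over a bounded number of shifts $u$, all tending to 0. The right-hand side tends to 0, since $n\eta\to\infty$ and $\eta^{-1}F([x+u,x+u+\eta])\to f(x)$ in $L_1$.

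Next, $\tilde\Delta(x,S)$ depends only on the points of $S$ within distance $\eta$ of a site. Replacing one observation therefore changes $\tilde G_i$ only on a set of length at most $C\eta$ on which $f\le\log n$. So it changes $\int\tilde G_i^pf$ by at most $C\eta\log n$. As $n(\eta\log n)^2=n^{-1/3}\log^2n$, inequality (1) gives (8).

The last $\varepsilon n$ terms of $V$ contribute at most $C\varepsilon n$. Hence (8) shows that, for every $\varepsilon>0$, the event $\mathcal E=\{|V-\mathbb EV|>\varepsilon n\}$ has probability $O(n^{-A})$ for all $A$.

Since the increments are bounded, the logarithms of their conditional moment generating functions at $\tau$ add up to $\tau^2V/2+O(n\tau^3)$. As $n\tau^3\to0$, we get

$$\mathbb Ee^{\tau W-\tau^2V/2}\to1.$$

Boundedness also gives $\mathbb Ee^{2\tau W}\le n^C$, so $\mathbb E[e^{\tau W}\mathbf 1_{\mathcal E}]\to0$ by the Cauchy–Schwarz inequality. Outside $\mathcal E$, replacing $V$ by $\mathbb EV$ changes the exponential by a factor between $n^{-\varepsilon/2}$ and $n^{\varepsilon/2}$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

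Suppose that $\operatorname{Var}(W)/n\to\sigma_0^2>0$. Lemma 2, applied to all fixed multiples of $W$, shows that $W/t_n$ has the limiting log-Laplace transform $c\mapsto c^2\sigma_0^2/2$ at speed $\log n$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives, for each $x>0$,

$$\mathbb P(\pm W\ge xt_n)=n^{-x^2/(2\sigma_0^2)+o(1)}. \tag{9}$$

**Lemma 3.** *Let $h,h'\to0$.*

*(a) If $n|h-h'|\to0$, then $\operatorname{Var}(N_n(h)-N_n(h'))=o(n)$.*

*(b) If $nh\to\infty$, then $\operatorname{Var}(N_n(h))\sim n/6$.*

*(c) If $nh$, $nh'$ and $n|h-h'|$ tend to infinity, then $\operatorname{Cov}(N_n(h),N_n(h'))\sim n/12$.*

*Proof.* (a) Call an observation *marked* if its distance to another observation lies between $h$ and $h'$. This has probability at most $\int f\min(1,\psi)$, where $\psi(x)$ is $n$ times the $F$-measure of the points at such a distance from $x$. Since $\|\psi\|_1=2n|h-h'|$, the probability tends to 0 by (2).

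Each condition in (7) is decided by comparing $h$ with distances from $x$, or from one of its two neighbours, to other observations. For example, $l(x-h)<l(x)$ means that $S$ meets $]x^--h,x-h[$, where $x^-$ is the left neighbour of $x$. Thus $\Delta_h(X_i,S_i)\ne\Delta_{h'}(X_i,S_i)$ only if $X_i$ or one of its neighbours is marked. By the Efron–Stein inequality, the variance is at most

$$\sum_i\mathbb E\big(\Delta_h(X_i,S_i)-\Delta_{h'}(X_i,S_i)\big)^2\le12n\,\mathbb P(X_1\text{ is marked})=o(n).$$

(b) and (c). Take $h'=h$ in case (b). Let $G_i$ and $G_i'$ be the functions from the proof of Lemma 2 associated with $Z_n(h)$ and $Z_n(h')$. Then

$$\operatorname{Cov}(N_n(h),N_n(h'))=\sum_{i=1}^n\mathbb E\left[\int G_iG_i'f-\int G_if\int G_i'f\right].$$

The terms are bounded, so it suffices to find their limit for $i=\lceil sn\rceil$, with $0<s<1$, and to integrate in $s$. Let $S,S^1,S^2$ be independent samples of sizes $i-1$, $n-i$ and $n-i$. Then

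$$\mathbb E\int G_iG_i'f=\int f(x)\,\mathbb E\big[\Delta_h(x,S\cup S^1)\,\Delta_{h'}(x,S\cup S^2)\big]\,dx. \tag{10}$$

By continuity of translations in $L_1$, every subsequence has a further subsequence along which

$$\int_{-T}^T|f(y+u/n)-f(x)|\,du\to0$$

for almost every $x$, every $T$ and every site $y\in\{x,x\pm h,x\pm h'\}$. Fix such an $x$ with $f(x)>0$. The distances between distinct sites, multiplied by $n$, tend to infinity. After magnification by $nf(x)$, the three samples around the distinct sites therefore converge to independent Poisson processes of rates $s$, $1-s$ and $1-s$, in total variation on bounded windows. Also, the minimum with $h$ in (7) has no effect in the limit.

Each indicator in (7) thus becomes the intersection of two independent races between exponential clocks, one on the left and one on the right. In each race an outer site must beat the site $x$, which has probability $1/2$. So $\mathbb E\int G_if\to1/2$, and likewise for $G_i'$. By (8), $\mathbb E[\int G_if\int G_i'f]\to1/4$.

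For (10), we need the probability that, on one side, an outer site wins in both $S\cup S^1$ and $S\cup S^2$. The site $x$ carries one common clock of rate $s$ and two private clocks of rate $1-s$.

If both races involve the same outer site, it carries three such clocks as well, and the total rate is $4-2s$. The first clock to ring must belong to the outer site. If it is the common one, both races are won. If it is a private one, the remaining race is fair. The probability is

$$q_1(s)=\frac{s+2(1-s)\cdot\frac12}{4-2s}=\frac1{4-2s}.$$

If the outer sites differ, each carries one relevant clock of rate 1, and the total rate is $4-s$. One of these two clocks must ring first, after which the remaining race is fair. The probability is

$$q_2(s)=\frac2{4-s}\cdot\frac12=\frac1{4-s}.$$

Consequently (10) tends to $2q_1^2+2q_2^2$ in case (b), and to $4q_2^2$ in case (c). Since $\int_0^1q_1^2=1/8$ and $\int_0^1q_2^2=1/12$, the two constants are $\frac14+\frac16-\frac14=\frac16$ and $\frac13-\frac14=\frac1{12}$. ∎

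We now prove the theorem. Passing to a subsequence, assume that $\log_+(n|J_n|)/\log n\to\beta\in[0,1]$.

By Lemma 3, the variables $Z_n(h)$ share a common component, which we remove first. Fix an integer $m\ge1$ and set

$$\bar Z=\frac1m\sum_{j=1}^mZ_n\Big(\frac{j\log n}n\Big),\qquad W_h=Z_n(h)-\bar Z.$$

By (1), $\bar Z=O_P(\sqrt n)$. Suppose that $h,h'\le v_n$ and that $h$, $h'$ and $|h-h'|$ are at least $(\log n)^2/n$. Lemma 3 gives

$$\operatorname{Var}(W_h)\sim\frac n{12}\Big(1+\frac1m\Big),\qquad\operatorname{Var}(W_h+W_{h'})\sim\frac n6\Big(1+\frac2m\Big).$$

For fixed $x>0$, uniformly in such $h$ and $h'$, formula (9) yields

$$\mathbb P(\pm W_h\ge xt_n)=n^{-6x^2/(1+1/m)+o(1)}, \tag{11}$$

$$\mathbb P(W_h\le-xt_n,\ W_{h'}\le-xt_n)\le n^{-12x^2/(1+2/m)+o(1)}. \tag{12}$$

*Upper bound for $|Z_n|$.* Choose one point of $J_n$ in each cell that meets $J_n$. By Lemma 1, it suffices to consider these points, of which there are at most $n^6$. Round each chosen $h$ down to a multiple $\tilde h$ of $1/(n\log n)$. Lemma 3(a), Lemma 2 with coefficients $\pm8/\varepsilon$, and Markov's inequality give

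$$\mathbb P\big(|Z_n(h)-Z_n(\tilde h)|>\varepsilon t_n\big)\le n^{-8+o(1)}.$$

The largest rounding error is therefore $o_P(t_n)$.

There are at most $n|J_n|\log n+2\le n^{\beta+o(1)}$ rounded points. At most $(\log n)^3+1$ of them lie below $(\log n)^2/n$, and the maximum of $|Z_n|$ over those is $o_P(t_n)$ by (1). To the others, apply (11) and a union bound with $6x^2>\beta(1+1/m)$. As $m$ is arbitrary,

$$\sup_{J_n}|Z_n|\le\big(\sqrt{\beta/6}+o_P(1)\big)t_n.$$

This proves the theorem when $\beta=0$.

*The bound is attained.* Let $\beta>0$, and fix $x>0$ with $6x^2<\beta$. We combine a second moment bound with concentration, following an idea of Frieze (1990). Let $\Gamma$ be the set of positive multiples of $(\log n)^2/n$ in $J_n$, which has $n^{\beta+o(1)}$ elements. Let $H$ count the $h\in\Gamma$ for which $W_h\le-xt_n$. By (11) and (12), $\mathbb EH\to\infty$ and

$$\frac{\mathbb EH^2}{(\mathbb EH)^2}\le\frac1{\mathbb EH}+n^{2/m+o(1)}.$$

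Thus $Y=\min_{h\in\Gamma}W_h$ satisfies $\mathbb P(Y\le-xt_n)\ge n^{-3/m}$ for large $n$.

Replacing one observation changes $Y$ by at most 4. Inequality (1) therefore forces $\mathbb EY\le(-x+\sqrt{24/m})\,t_n$, and it also gives $Y-\mathbb EY=O_P(\sqrt n)$. Hence

$$\inf_{J_n}Z_n\le Y+\bar Z\le\big(-x+\sqrt{24/m}+o_P(1)\big)t_n.$$

Letting $m\to\infty$ and $x\uparrow\sqrt{\beta/6}$ proves the formula for the infimum. The same argument applied to $-Z_n$ gives the supremum. ∎

### A.5. Proof of Theorem 3

For fixed $\varepsilon,T>0$, we have $\Phi_n(\varepsilon)/n\to1/2-I\varepsilon^2/8$ and $\Phi_n(T/n)/n\to(1+L(T))/2$. Hence $h_n^*\to0$ and $nh_n^*\to\infty$.

The main term of Proposition 2 is decreasing in $h$. Together with Theorem 2, this gives, for every deterministic $h\to0$ and fixed $\varepsilon\in\,]0,\frac14[$,

$$\min_{[0,h]}N_n\ge\Phi_n(h)-o_P(nh^2+t_n), \tag{13}$$

$$\min_{[h,(1+\varepsilon)h]}N_n\le\Phi_n(h)+o_P(nh^2+t_n). \tag{14}$$

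Suppose first that $\liminf h_n^*(n/\log n)^{1/4}>0$, that is, $t_n=O(n(h_n^*)^2)$. Every term of $\Phi_n$ is nonincreasing, so both $\Phi_n((1-\varepsilon)h_n^*)-k_n$ and $k_n-\Phi_n((1+\varepsilon)h_n^*)$ are at least $\varepsilon nI(h_n^*)^2/8$. By (13) and (14), with probability tending to 1,

$$(1-\varepsilon)h_n^*<h_{crit,k_n}\le(1+\varepsilon)^2h_n^*.$$

This proves the second assertion.

For the first assertion, a subsequence argument now lets us assume that $n(h_n^*)^2\le t_n$. Take $h=n^\varepsilon h_n^*$, which tends to 0. The last two terms of $\Phi_n$ give, for large $n$,

$$k_n-\Phi_n(h)\ge\frac{nIh^2}{16}+\frac{\varepsilon t_n}{2\sqrt6}.$$

By (14), $h_{crit,k_n}\le2n^\varepsilon h_n^*$ with probability tending to 1.

Next take $h=n^{-\varepsilon}h_n^*$. Along the indices where $nh\ge1$, we have $\Phi_n(h)-k_n\ge\varepsilon t_n/(2\sqrt6)$ and $nh^2\le t_n$. So (13) gives $h_{crit,k_n}>h$ with probability tending to 1. Along the other indices, the same conclusion follows from statement 2 of Theorem 1. Since $\varepsilon$ can be arbitrarily small, the first assertion follows. ∎

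### A.6. Proof of Corollary 1

(a) By dominated convergence,

$$\sqrt\lambda\,L(\lambda)=\int\sqrt f\,\sqrt{\lambda f}\,e^{-2\lambda f}\to0\quad\text{as }\lambda\to\infty.$$

For each $u>0$, it follows that $n^{-3/5}(\Phi_n(un^{-1/5})-k_n)\to c-Iu^2/8$. Thus $h_n^*\sim\sqrt{8c/I}\,n^{-1/5}$, and Theorem 3 applies.

(b) Let $\theta=\min(\frac12,\frac\gamma{1+\gamma})$, so that $\theta(1-\rho/2)=\rho$. If $\gamma>1$, the proof of (a) gives $h_n^*\asymp n^{-\rho/2}$. If $\gamma<1$, the tail assumption gives $L(\lambda)\asymp\lambda^{-\theta}$. At $h=un^{-\rho/2}$, the terms $nL(nh)$ and $nh^2$ then have orders $u^{-\theta}n^{1-\rho}$ and $u^2n^{1-\rho}$. Both dominate $n^{3/5}$ and $t_n$, so again $h_n^*\asymp n^{-\rho/2}$. In both cases, Theorem 3 shows that $h_{crit,k_n}\in[h_n^*/2,2h_n^*]$ with probability tending to 1.

Uniformly over this interval, Taylor's formula gives

$$\|\mathbb E\hat f_{K,h}-f\|_1\le h^2\|f''\|_1/24=O(n^{-\rho}).$$

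Let $F_n$ be the empirical measure and $p_x=F([x-h_n^*,x+h_n^*])$. Since $f$ is bounded, $p_x\le Ch_n^*(1+|x|)^{-1-\gamma}$. Moreover,

$$\mathbb E\sup_{0\le u\le h_n^*}\big|(F_n-F)([x-u,x+u])\big|\le C\min\big(p_x,\sqrt{p_x/n}\big).$$

The first bound is immediate. The second follows from the Dvoretzky–Kiefer–Wolfowitz inequality, after conditioning on the number of observations in $[x-h_n^*,x+h_n^*]$. Dividing by $h_n^*/2$ and integrating in $x$, we obtain

$$\mathbb E\sup_{h_n^*/2\le h\le2h_n^*}\|\hat f_{K,h}-\mathbb E\hat f_{K,h}\|_1=O\big((nh_n^*)^{-\theta}\big)=O(n^{-\rho}).$$

This proves the upper bound.

For the lower bound, Devroye and Penrod (1984) showed that $\liminf n^{2/5}\inf_h\mathbb E\|\hat f_{K,h}-f\|_1>0$ for every density $f$, whenever $K$ is a bounded symmetric density with compact support. This settles the case $\gamma>1$.

Let $\gamma<1$, and take $t$ as in Appendix A.2. For some $c_1>0$ and all $h$,

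$$\mathbb E\|\hat f_{K,h}-f\|_1\ge|\varphi(t)|\left(1-\frac{\sin(th/2)}{th/2}\right)\ge c_1\min(h^2,1),$$

which handles $h\ge n^{-\rho/2}$. For smaller $h$, put $x_n=Cn^{(1-\rho/2)/(1+\gamma)}$ with $C$ large. If $|x|\ge x_n$, then $nF([x-\frac h2,x+\frac h2])\le1/2$, so $\hat f_{K,h}(x)=0$ with probability at least $1/2$. The expected error is then at least $\frac12F\{|x|\ge x_n\}\asymp n^{-\rho}$. ∎
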